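# Analytic distance kernels on Riemannian manifolds: a complex-analytic approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goal of this work is to determine which Riemannian manifolds carry a positive-definite kernel given by a non-constant analytic function of distance. A complete non-compact manifold is shown to do so exactly when its squared distance extends holomorphically, with quadratic growth, to complex neighborhoods of uniform size. In this case, a hyperbolic secant (Herschel-Maxwell) kernel is positive-definite, and so is its product with the Gaussian kernel, for all values of the Gaussian parameter at once. This yields closed-form distance kernels of every bandwidth on all symmetric spaces of non-compact type, and on the universal covers of all closed analytic manifolds of negative curvature. The criterion also has a dynamical meaning. The universal cover of a closed surface carries a positive-definite analytic distance kernel if and only if the surface is round, flat, or analytic with Anosov geodesic flow. A corresponding result holds in all dimensions, for non-positive curvature without flat planes.

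## 1. Introduction

The simplest kernels on a Riemannian manifold $M$ are the distance kernels $k(x,y)=g(d(x,y))$. They respect every isometry of $M$, and evaluating them costs one distance computation. To serve as covariances or reproducing kernels they must be positive-definite, and curvature tends to destroy this property. The Gaussian kernel $\exp(-\lambda d^2)$ is positive-definite for all $\lambda$ only if $M$ is Euclidean [12]. It fails for every $\lambda$ on compact symmetric spaces and hyperbolic three-space [8], and on closed manifolds which are not simply connected [19]. On positive-definite matrices, all Matérn kernels fail at long length scales [20].

Da Costa, Mostajeran, Ortega and Said [8] asked for a way of constructing closed-form positive-definite kernels on Riemannian manifolds, especially distance kernels. On hyperbolic spaces, they proposed the Herschel-Maxwell kernel $(\cosh d)^{-a}$ as a substitute for the Gaussian, and used the spherical transform to verify its positive-definiteness in low dimensions (see also [11]). The present work studies the product of the two kernels,

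$$
k_{\lambda,a,\ell}(x,y)=\frac{\exp\left(-\lambda\, d^2(x,y)\right)}{\cosh^a\left(d(x,y)/\ell\right)}\qquad\text{where }\lambda\ge 0\text{ and }a,\ell>0. \tag{1.1}
$$

The main result, Theorem 3.2, says that this family is universal. If a complete non-compact manifold carries any positive-definite analytic distance kernel, then it carries (1.1), for one choice of $a,\ell$ and all $\lambda$. The theorem also gives a necessary and sufficient geometric condition for this to happen, with no assumption of symmetry or of a sign on the curvature.

Section 2 introduces analytic distance kernels, and Section 3 states the main theorem. Section 4 verifies its condition for symmetric spaces of non-compact type, of any rank, and for manifolds of Anosov type. Section 5 gives two converses, in which the existence of a single kernel forces the geodesic flow to be Anosov. The longer proofs are collected in Section 6.

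Earlier constructions of invariant kernels on non-compact spaces rely on a transitive group. Heat and Matérn kernels on symmetric spaces are computed by Monte Carlo methods in [1]. Closed forms on covariance matrices include the Stein kernel [22] and the kernels of [17]. The closest of these to (1.1) is the complex heat kernel, a Gaussian multiplied by a factor built from the root system. In higher rank, these kernels are not functions of distance.

The approach taken here replaces the spherical transform with analysis on a Grauert tube [13, 18]. Positivity is obtained by showing that an integral operator is close to the identity on holomorphic functions. This idea comes from the work of Catlin and D'Angelo on compact complex manifolds [7] (see also [23]). Here, it has to be carried out up to the boundary of a non-compact tube, and uniformly in $\lambda$. The converse adapts Zerner's continuation argument for linear equations [24] to the eikonal equation. The admissible values of $a$ and $\ell$ are not optimized or computed numerically.

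## 2. Analytic distance kernels

Throughout, $M$ is a connected, complete, smooth Riemannian manifold of dimension $n\ge2$. A kernel is positive-definite if all of its Gram matrices are positive semidefinite. An *analytic distance kernel* is a kernel $g(d(x,y))$ where $g:\mathbb R\to\mathbb R$ is even, real-analytic and non-constant. If it is positive-definite, there is a map $\Phi$ from $M$ to a real Hilbert space with

$$g(d(x,y))=\langle\Phi(x),\Phi(y)\rangle .$$

Denote by $B_x(r)$ the ball of radius $r$ in the complexified tangent space $T_xM\otimes\mathbb C$.

**Lemma 2.1.** *Assume $M$ carries a positive-definite analytic distance kernel. There exists $r>0$ such that $\Phi\circ\exp_x$, and the coefficients of the metric in normal coordinates at $x$, extend holomorphically to $B_x(r)$, with bounds independent of $x$. Moreover, the distance to the cut point is the same along all geodesics. In particular, $M$ is real-analytic, and has no cut points if it is non-compact.*

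*Proof.* The kernel is smooth near the diagonal, so $\Phi$ is smooth. If $\gamma$ is a unit-speed geodesic, then $\langle\Phi(\gamma(s)),\Phi(\gamma(t))\rangle=g(s-t)$ for $s$ near $t$. Therefore,

$$\|(\Phi\circ\gamma)^{(k)}(t)\|=|g^{(2k)}(0)|^{1/2}\le C^{k+1}k!\qquad\text{for all }t .$$

It follows that $\Phi(\exp_xu)$ is the sum of its Taylor series $\sum_kP_k(u)$ for real $|u|<1/C$, and that $\|P_k(u)\|\le C^{k+1}|u|^k$. By polarization, the same bound holds for complex $u$ with an additional factor $(2e)^k$. This gives the extension of $\Phi\circ\exp_x$.

Since $g$ is non-constant, so is $\Phi$, and hence $g''(0)\ne0$. The metric is the pullback by $\Phi$ of the scalar product, divided by $|g''(0)|$, so it extends as well.

Next, $g(d(\gamma(0),\gamma(t)))$ is analytic in $t$, so it equals $g(t)$ for all $t$. If $\gamma$ minimizes length up to time $t_0$ and $g'(t_0)\neq0$, then $g$ is injective near $t_0$, and $\gamma$ minimizes length slightly beyond $t_0$. Thus, every finite cut time is a zero of $g'$. The cut time is a continuous function from the connected unit tangent bundle to $(0,\infty]$. Its range is countable, so it is constant. $\square$

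If $M$ is compact, the lemma says that it is a Blaschke manifold [3]. For finite-dimensional $\Phi$, this is familiar from the theory of helical immersions [21]. The non-compact case is the subject of the next section.

## 3. The main theorem

For $x,y\in M$, let $D_{xy}(u,v)=d^2(\exp_xu,\exp_yv)$.

**Definition 3.1.** The distance of $M$ is *uniformly analytic* if there exist $r,A>0$ such that, for all $x,y\in M$, the function $D_{xy}$ extends holomorphically to $B_x(r)\times B_y(r)$, with

$$|D_{xy}(u,v)|\le A\left(1+d^2(x,y)\right). \tag{3.1}$$

**Theorem 3.2.** *There exists $a_n>0$, depending only on $n$, such that the following are equivalent for non-compact $M$.*

- *(a) Some analytic distance kernel is positive-definite on $M$.*
- *(b) The Herschel-Maxwell kernel $k_{0,a,\ell}$ is positive-definite on $M$, for some $a,\ell>0$.*
- *(c) There exists $\ell_0>0$ such that $k_{\lambda,a,\ell}$ is positive-definite on $M$ for all $\lambda\ge0$, $a\ge a_n$ and $\ell\le\ell_0$.*
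- *(d) The distance of $M$ is uniformly analytic.*

The proof is given in Section 6.1. Note that (c) does not follow from (b) by multiplying positive-definite kernels, since the Gaussian factor is in general indefinite.

By Schoenberg's theorem, a continuous radial function which is positive-definite on all Euclidean spaces is a mixture of Gaussians. Integrating (1.1) with respect to $\lambda$ gives the following.

**Corollary 3.3.** *Assume (d), and fix $a\ge a_n$ and $\ell\le\ell_0$. If a continuous $g$ defines a positive-definite distance kernel on all Euclidean spaces, then $g(d)\cosh^{-a}(d/\ell)$ is positive-definite on $M$.*

Thus, one fixed factor makes the Gaussian, Laplace, Matérn and rational quadratic kernels positive-definite, at all of their length scales.

**Remark 3.4.** Assume that $M$ has no cut points and that its metric extends as in Lemma 2.1. The holomorphic inverse function theorem, applied to the exponential map, gives $\delta\in(0,1/4)$ such that the requirement of Definition 3.1 holds for $d(x,y)\le2\delta$. The substance of (d) therefore concerns distant points.

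## 4. Basic examples

Euclidean distance is uniformly analytic. The property is also preserved by rescaling, by products, and by restriction to complete totally geodesic submanifolds.

### 4.1. Positive-definite matrices

Let $M$ be the space of $N\times N$ real positive-definite matrices, with $d^2(x,y)=\operatorname{tr}\log^2(x^{-1}y)$. In normal coordinates,

$$D_{xy}(u,v)=\operatorname{tr}\log^2(z^{-1}w)\qquad\text{where }z=x^{1/2}e^ux^{1/2},\quad w=y^{1/2}e^vy^{1/2}.$$

Let $u,v$ be complex symmetric matrices of Frobenius norm less than $1/4$. For non-zero $p\in\mathbb C^N$, one has $p^*zp=(1+\theta)\,p^*xp$ and $p^*wp=(1+\theta')\,p^*yp$, with $|\theta|,|\theta'|<1/2$. Thus, $z$ is invertible, and each eigenvalue of $z^{-1}w$ is of the form

$$\mu=\frac{p^*yp}{p^*xp}\cdot\frac{1+\theta'}{1+\theta}.$$

This gives $|\arg\mu|<\pi/3$ and $|\log\mu|\le d(x,y)+2$. The principal matrix logarithm now extends $D_{xy}$ holomorphically, with modulus at most $N(d(x,y)+2)^2$.

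### 4.2. Non-compact symmetric spaces

Up to scale, every irreducible symmetric space of non-compact type is a totally geodesic submanifold of a space of positive-definite matrices [10, Section 2.6]. The previous example therefore implies the following.

**Proposition 4.1.** *The conditions of Theorem 3.2 hold on every symmetric space of non-compact type, and on its product with any Euclidean space.*

### 4.3. Anosov manifolds

Three classical facts will be used.

- A closed manifold with Anosov geodesic flow has no conjugate points [16].
- A closed manifold without conjugate points has Anosov geodesic flow if and only if no non-zero perpendicular Jacobi field is bounded on $\mathbb R$ [9].
- If there are no conjugate points and the curvature is bounded below, a non-zero Jacobi field which vanishes at $0$ is unbounded on $[0,\infty)$ [9].

**Proposition 4.2.** *Let $M$ be real-analytic, simply connected and without conjugate points, and let its isometry group act cocompactly. If no non-zero perpendicular Jacobi field is bounded on $\mathbb R$, then the conditions of Theorem 3.2 hold on $M$.*

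This is proved in Section 6.2. It applies to the universal cover of every closed analytic manifold with Anosov geodesic flow, which includes the case of negative curvature. It also applies to every homogeneous manifold of negative curvature.

## 5. Covers of closed manifolds

Let $X$ be a closed smooth Riemannian manifold, with universal cover $M$. The Anosov property is far from being just a convenient sufficient condition.

**Theorem 5.1.** *Assume $X$ has non-positive curvature and $M$ contains no flat plane (equivalently, $\pi_1(X)$ is Gromov hyperbolic). Then $M$ carries a positive-definite analytic distance kernel if and only if $X$ is real-analytic and its geodesic flow is Anosov.*

Symmetric spaces of higher rank show that the assumption on flat planes cannot be dropped. In dimension two, no assumption is needed.

**Theorem 5.2.** *Let $X$ be a closed surface. Then $M$ carries a positive-definite analytic distance kernel if and only if either $X$ has constant non-negative curvature, or $X$ is real-analytic and its geodesic flow is Anosov.*

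These theorems are proved in Sections 6.3 and 6.4. A related phenomenon, the loss of regularity of horocycles in the presence of zero curvature, was studied in [2].

For an example, take a closed hyperbolic surface with a reflection symmetry, and an odd Laplace eigenfunction $f$. For $\varepsilon\ge0$, there is a unique conformal metric with curvature $-(f^2+\varepsilon)$ [15]. It is analytic, and invariant under the reflection. When $\varepsilon>0$, its universal cover carries the kernels (1.1). When $\varepsilon=0$, the fixed curves of the reflection are geodesics along which the curvature vanishes. The flow is then not Anosov, and no analytic distance kernel at all is positive-definite on the cover.

## 6. Proofs of the main results

### 6.1. Proof of Theorem 3.2

Clearly, (c) implies (b) and (b) implies (a). Paragraphs 6.1.1 to 6.1.3 show that (d) implies (c). Paragraphs 6.1.4 and 6.1.5 show that (a) implies (d).

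#### 6.1.1. Notation

Assume (d). Then $d^2$ is smooth, so $M$ has no cut points. The metric in normal coordinates at $x$ is $-\frac12\partial_u\partial_vD_{xx}(u,u)$, so it extends holomorphically with uniform bounds.

Divide all distances by $\ell$. This replaces $D_{xy}(u,v)$ with $\ell^{-2}D_{xy}(\ell u,\ell v)$, and the kernel becomes $e^{-\lambda d^2}\cosh^{-a}d$, with a new $\lambda\ge 0$. For small $\ell$ and $|u|,|v|\le2$, Taylor's formula and (3.1) give

$$|D_{xy}(u,v)-d^2|\le 8d+C_M(1+\ell^2d^2)\qquad\text{where }d=d(x,y).$$

Hence, there is $R_1\ge20$, independent of small $\ell$, such that $\operatorname{Re}D_{xy}\ge d^2/2$ whenever $d\ge R_1$. As $\ell\to0$, the metric coefficients converge to $\delta_{ij}$ on $B_x(10R_1)$, and $D_{xx}(u,v)$ converges to $\sum_j(u_j-v_j)^2$, uniformly in $x$. The threshold $\ell_0$ is chosen so that these approximations are close enough for the rest of this paragraph.

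Let $\mathcal T=\{(y,\eta)\in TM:|\eta|<2\}$. For $d(x,y)<2R_1$, define $E_x(y,\eta)=\exp_y(\mathrm i\eta)$ by solving the holomorphic geodesic equation in normal coordinates at $x$. This map is $C^1$-close to $(y,\eta)\mapsto y+\mathrm i\eta$, so it is a chart. The transition maps are holomorphic extensions of changes of normal coordinates. Thus, $\mathcal T$ is a complex manifold, and $(y,\eta)\mapsto(y,-\eta)$ is complex conjugation in each chart.

For $z=(x,\xi)$ and $w=(y,\eta)$, set

$$Z(z,w)=D_{xy}(\mathrm i\xi,-\mathrm i\eta),\qquad \Gamma(z,w)=2\operatorname{Re}Z(z,w)-Z(z,z)-Z(w,w).$$

By the identity theorem, $Z$ is given by $D_{xy}(u,\bar v)$ in the charts $E_x$ and $E_y$. It is therefore Hermitian, holomorphic in $z$ and antiholomorphic in $w$. Since $D_{xx}(s\xi,t\xi)=(s-t)^2|\xi|^2$, one has $Z(z,z)=-4|\xi|^2$.

For $d(x,y)\le R_1$, write $\zeta=E_x(w)-E_x(z)$. The function $\Gamma$ is a mixed second difference of $Z$, and equals $2|\zeta|^2$ in the Euclidean case. Therefore,

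$$|\zeta|^2\le\Gamma\le3|\zeta|^2 . \tag{6.1}$$

Say that $w$ is *near* $z$ if $d(x,y)<10$, and *far* otherwise. By (6.1) and the choice of $R_1$,

$$\Gamma(z,w)\ge d^2(x,y)/2\qquad\text{if $w$ is far from $z$.}\tag{6.2}$$

Finally, let $b=Z(w,z)-Z(z,z)$. For $w$ near $z$,

$$b=\beta_z(\zeta)+O(|\zeta|^2),\qquad \Gamma=G_z(\zeta)+O(|\zeta|^3),\tag{6.3}$$

where $\beta_z$ is a complex linear form, and $G_z$ is a Hermitian form with $|\nu|^2\le G_z(\nu)\le3|\nu|^2$. In the chart $E_x$, both forms are Lipschitz functions of their base point. Here, and until the end of Paragraph 6.1.3, constants depend only on $n$ unless indicated by a subscript. In particular, they do not depend on $\lambda$ or $a$.

#### 6.1.2. The diastasis

Recall that $\cosh t=\prod_{k\ge0}(1+t^2/c_k^2)$, where $c_k=(k+\frac12)\pi$. Write

$$\sigma_k=c_k^2+Z(z,z),\qquad \sigma_k'=c_k^2+Z(w,w),\qquad \Omega=\{z:\sigma_0>0\}=\{|\xi|<\pi/4\}.$$

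On $\Omega$, one has $\sum_k\sigma_k^{-1}\le C\sigma_0^{-1}$ and $\sum_k\sigma_k^{-2}\le C\sigma_0^{-2}$. On $\Omega\times\Omega$, one has $2\operatorname{Re}(c_k^2+Z)=\sigma_k+\sigma_k'+\Gamma>0$. The kernel therefore extends to $\Omega\times\Omega$ as $K=e^\psi$, where

$$\psi=-\lambda Z-a\sum_k\log(1+Z/c_k^2).$$

Its diastasis, in the sense of Calabi [6], is

$$\Delta(z,w)=\psi(z,z)+\psi(w,w)-2\operatorname{Re}\psi(z,w)=\lambda\Gamma+a\sum_k\log q_k,$$

with $q_k=|c_k^2+Z|^2/(\sigma_k\sigma_k')$. Since $|c_k^2+Z|=|\sigma_k+b|$ and $\sigma_k'=\sigma_k+2\operatorname{Re}b-\Gamma$,

$$q_k=1+\frac{|b|^2+\sigma_k\Gamma}{\sigma_k\sigma_k'}\ \ge\ \frac{(\sigma_k+\sigma_k'+\Gamma)^2}{4\sigma_k\sigma_k'}.\tag{6.4}$$

In particular, $q_k\ge1+\Gamma/c_k^2$, so that $\Delta\ge\lambda\Gamma+a\log\cosh\sqrt\Gamma\ge0$. By (6.2),

$$\Delta(z,w)\ge(\lambda+a)\,d(x,y)/2\qquad\text{if $w$ is far from $z$.}\tag{6.5}$$

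The Levi form of $\psi(z,z)$ is

$$H_z(\nu)=\lambda G_z(\nu)+a\sum_k\left(\frac{|\beta_z(\nu)|^2}{\sigma_k^2}+\frac{G_z(\nu)}{\sigma_k}\right).$$

It defines a measure $\mu(dw)=\pi^{-n}\det H_w\,dw$ on $\Omega$, where $dw$ is Lebesgue measure in any holomorphic chart.

**Lemma 6.1.** *The following hold uniformly in $z\in\Omega$ and $\lambda\ge0$.*

*(i) Fix $R\ge 1$. For sufficiently large $a$, the ellipsoid $\mathcal E_z=\{w:H_z(\zeta)<R^2\}$ lies in $\Omega$, and on this ellipsoid*
$$\Delta=H_z(\zeta)+O_R(a^{-1/2}),\qquad \det H_w=\left(1+O_R(a^{-1/2})\right)\det H_z .$$

*(ii) If $a\ge48n+24$, then $H_z(\zeta)\le Ce^{2\Delta}$ for $w\in\Omega$ near $z$, and*
$$\int_\Omega e^{-\Delta(z,w)/4}\mu(dw)\le C.$$

*Proof.* (i) On $\mathcal E_z$, one has $|\beta_z(\zeta)|\le R\sigma_0a^{-1/2}$ and $|\zeta|^2\le R^2\sigma_0/a$. By (6.3), $\sigma_k'=\sigma_k+O_R(\sigma_0a^{-1/2})$, which shows that $w\in\Omega$. Moreover,

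$$|b|^2=|\beta_z(\zeta)|^2+O_R(\sigma_0^2a^{-3/2}),\qquad\Gamma=\left(1+O_R(a^{-1/2})\right)G_z(\zeta).$$

Substituting into (6.4) gives $q_k-1=O_R(1/a)$, and then the estimate of $\Delta$.

To compare $H_w$ with $H_z$, note that $G$ and $\sigma_k$ change by factors $1+O_R(a^{-1/2})$. Replacing $\beta_z$ with $\beta_w$ changes the norm $H_z(\nu)^{1/2}$ by at most

$$C\sqrt a\,|\zeta||\nu|/\sigma_0\le CR|\nu|/\sqrt{\sigma_0}\le CRa^{-1/2}H_z(\nu)^{1/2}.$$

This gives the estimate of the determinant.

(ii) Put $q=e^{\Delta/a}\ge q_0$. From (6.4),

$$\sigma_0/\sigma_0'\le4q,\qquad\sigma_0'/\sigma_0\le4q,\qquad\Gamma\le q\min(\sigma_0,\sigma_0').\tag{6.6}$$

Let $w$ be near $z$. Then $|\zeta|^2\le q\sigma_0$, so $|\beta_w(\nu)|^2\le2|\beta_z(\nu)|^2+Cq\sigma_0|\nu|^2$. Together with (6.6), this gives $H_w\le Cq^3H_z$. Also,

$$|b|^2/\sigma_0^2+\Gamma/\sigma_0=(q_0-1)\,\sigma_0'/\sigma_0\le4q(q-1).$$

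Since $|\beta_z(\zeta)|^2\le2|b|^2+Cq\sigma_0\Gamma$ and $a(q-1)\le q\Delta$, it follows that

$$H_z(\zeta)\le C\lambda\Gamma+Caq^2(q-1)\le Cq^3\Delta\le Ce^{2\Delta}.$$

The assumption on $a$ means $q^{6n+3}\le e^{\Delta/8}$. Therefore,

$$e^{-\Delta/4}\det H_w\le C\left(1+H_z(\zeta)\right)^{-n-1}\det H_z .$$

The integral of the right-hand side over $\zeta\in\mathbb C^n$ is a constant.

Now, let $w$ be far from $z$. By (6.2) and (6.6), $1/\sigma_0'\le q$. The density of $\mu$ with respect to $\mathrm{vol}(dy)\,d\eta$ is then at most $C(\lambda+a)^nq^{2n}\le C(\lambda+a)^ne^{\Delta/8}$. After rescaling, the curvature is at least $-1$, so balls of radius $j$ have volume at most $Ce^{nj}$. By (6.5), far points contribute at most

$$C(\lambda+a)^n\sum_{j\ge10}e^{nj-(\lambda+a)j/16}\le C. \qquad\square$$

#### 6.1.3. The if part

Let $\mathcal H$ be the Hilbert space of holomorphic functions on $\Omega$ which are square-integrable with respect to $e^{-\psi(w,w)}\mu(dw)$. Write $K_z=K(\cdot,z)$, and note that

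$$|K(z,w)|^2=e^{\psi(z,z)+\psi(w,w)-\Delta(z,w)}.$$

By Lemma 6.1(ii), $K_z$ belongs to $\mathcal H$, with locally bounded norm. By the same lemma and Schur's test, $Pf(z)=\langle f,K_z\rangle$ defines a bounded self-adjoint operator on $\mathcal H$. The aim is to show that $P$ is positive and invertible.

For $f\in\mathcal H$ and fixed $z$, the function $F(w)=f(w)e^{\psi(z,z)-\psi(w,z)}$ is holomorphic, and $F(z)=f(z)$. The definition of $P$ and the mean value property give

$$Pf(z)=\int_\Omega F\,e^{-\Delta}\,d\mu,\qquad m_Rf(z)=\pi^{-n}\int_{\mathcal E_z}F\,e^{-H_z(\zeta)}\det H_z\,d\zeta,$$

where $m_R=\pi^{-n}\int_{|\zeta|<R}e^{-|\zeta|^2}d\zeta$ tends to $1$ as $R\to\infty$.

On $\mathcal E_z$, the two integrands differ by a factor $1+O_R(a^{-1/2})$, by Lemma 6.1(i). Outside $\mathcal E_z$, Lemma 6.1(ii) and (6.5) give $e^{-\Delta/4}\le CR^{-1/4}+e^{-a}$. Furthermore,

$$e^{-\psi(z,z)/2}|F(w)|e^{-\Delta}=e^{-\psi(w,w)/2}|f(w)|e^{-\Delta/2}.$$

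Subtracting the two integrals therefore yields

$$e^{-\psi(z,z)/2}\,|Pf(z)-m_Rf(z)|\le\varepsilon\int_\Omega e^{-\Delta(z,w)/4}\,e^{-\psi(w,w)/2}|f(w)|\,\mu(dw),$$

with $\varepsilon=O_R(a^{-1/2})+CR^{-1/4}+e^{-a}$. By Schur's test, $\|P-m_R\|\le C\varepsilon$. Choose $R$, and then $a_n$, so that $m_R\ge1/2$ and $C\varepsilon\le1/4$ for all $a\ge a_n$. These choices depend only on $n$, and give $P\ge1/4$. Finally,

$$K(z,w)=\left(PP^{-1}K_w\right)(z)=\langle P^{-1}K_w,K_z\rangle .$$

Thus, $K$ is positive-definite on $\Omega$. Its restriction to the zero section is the kernel (1.1), which proves (c).

#### 6.1.4. A lemma on the eikonal equation

Under (a), Lemma 2.1 extends $g(d(x,\cdot))$ holomorphically. The difficulty is to recover $d(x,\cdot)$, since $g$ may be very small, or have many critical points, at large distances. The constants in the following lemma do not depend on $g$.

**Lemma 6.2.** *Let $B$ be the unit ball of $\mathbb C^n$. Let $Q_z$ be a quadratic form on covectors, holomorphic in $z\in B$, with $|Q_z(p)-\sum_jp_j^2|\le|p|^2/10$. Let $h:B\cap\mathbb R^n\to\mathbb R$ be analytic, with $Q(dh)=1$. Assume that $g\circ h$ extends holomorphically to $B$, for some non-constant analytic $g$. Then $h$ extends holomorphically to $\{|z|<1/50\}$, where $|h-h(0)|\le1$.*

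*Proof.* Let $\varphi(z)=|\operatorname{Im}z|+|\operatorname{Re}z|^2/10$. The set $U=\{\varphi<1/20\}$ is convex and relatively compact in $B$. At non-real points, the covector

$$\nu=2\partial\varphi=\operatorname{Re}z/5-\mathrm i\operatorname{Im}z/|\operatorname{Im}z|$$

satisfies

$$|Q(\nu)|\ge1/2.\tag{6.7}$$

*Step 1: possible singularities lie on a null hypersurface.* Let $W$ be the extension of $g\circ h$. Divisors on $B$ are principal, so $dW=f\omega$, where $f$ is holomorphic and the holomorphic form $\omega$ vanishes only in codimension at least two. Set $\Sigma=\{Q(\omega)=0\}$.

Near a real point, $\omega$ is a holomorphic multiple of $dh$. The multiplier cannot vanish, because of the codimension condition. Thus, $\Sigma$ has no real points.

Near real points, $Q(dW)=g'(h)^2$. Hence, $d(Q(dW))\wedge\omega=0$ throughout $B$. At a generic point of $\Sigma$, the function $Q(dW)$ is a power of a local equation of $\Sigma$, so $\omega$ is conormal to $\Sigma$. By continuity, $Q$ vanishes on the conormal at every regular point of $\Sigma$.

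*Step 2: $\Sigma$ does not meet $U$.* Otherwise, $\varphi$ attains its minimum on $\Sigma$ at a non-real point $z_0$. Choose affine coordinates $(w',w_n)$ centered at $z_0$, with $dw_n=\nu(z_0)$. Locally, $\Sigma$ avoids $\{\operatorname{Re}w_n<-C|w|^2\}$.

Let $F$ be a reduced local equation of $\Sigma$, with lowest homogeneous term $F_k$. By Hurwitz's theorem, applied to $\varepsilon^{-k}F(\varepsilon w)$, the polynomial $F_k$ has no zeros with $\operatorname{Re}w_n<0$. By homogeneity, it has none with $w_n\neq0$, so it is a multiple of $w_n^k$. By Weierstrass preparation, $\Sigma$ is locally a branched cover of $w'$-space, on which $w_n=o(|w'|)$.

The discriminant of this cover is not identically zero. Choose a closed ball $B'\subset\mathbb C^{n-1}$ on which its lowest homogeneous term does not vanish. For small $\varepsilon$, the cover is unbranched over $\varepsilon B'$, and contains a holomorphic graph $w_n=\chi(w')$ with $\chi=o(\varepsilon)$. By Cauchy's estimate, $d\chi=o(1)$ at the center of $\varepsilon B'$. Step 1 gives $Q(dw_n-d\chi)=0$. Letting $\varepsilon\to0$ contradicts (6.7).

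*Step 3: the bound.* By Step 2, a branch of $\omega/\sqrt{Q(\omega)}$ extends $dh$ to a closed holomorphic form on $U$. Thus, $h$ extends to $U$, with $Q(dh)=1$.

For $0<\tau<1/20$, let $m(\tau)$ be the maximum of $\operatorname{Im}h$ on $\{\varphi\le\tau\}$. By the maximum principle, it is positive and is attained at a non-real boundary point. At that point, $-\mathrm i\,dh=s\nu$ for some $s\ge0$. Then $s^2Q(\nu)=-1$, so $s<2$ by (6.7). Moving inward from this point gives $m(\tau-\varepsilon)\ge m(\tau)-2\varepsilon$ for small $\varepsilon>0$. Since $m$ is continuous and $m(0+)=0$, it follows that $m(\tau)\le2\tau$.

Thus, $\operatorname{Im}h\le1/10$ on $U$, which contains $\{|z|\le1/25\}$. The Borel-Carathéodory inequality completes the proof. $\square$

#### 6.1.5. The only-if part

Assume (a). By Lemma 2.1, $M$ is analytic and has no cut points. Take $\delta$ as in Remark 3.4, and fix a sufficiently small $r<\delta$. Whenever $d(x,y)\ge\delta$, Lemma 6.2 applies to

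$$h(v)=d(x,\exp_y(rv))/r,$$

with $Q$ the inverse metric. Indeed, $g(rh(v))=\langle\Phi(x),\Phi(\exp_y(rv))\rangle$ extends to the unit ball.

Now, let $d(x,y)\ge2\delta$, and consider

$$(u,v)\longmapsto d(\exp_xu,\exp_yv)-d(x,y).\tag{6.8}$$

If either variable is real and of norm less than $\delta$, this function extends in the other variable to the complex ball of radius $r/50$, with modulus at most $2\delta$.

Bernstein's classical argument then gives a joint extension. Choose a real cube whose Bernstein polyellipse of parameter $4$ lies in that ball, and expand (6.8) in products of Chebyshev polynomials. The coefficient with multi-indices $(j,k)$ is bounded both by $C4^{-|j|}$ and by $C4^{-|k|}$, and hence by $C2^{-|j|-|k|}$. The series therefore converges on a fixed complex neighborhood of the origin.

Thus, *the function (6.8) extends holomorphically to balls of a uniform radius, with a uniform bound*. Together with Remark 3.4, this implies (d). $\square$

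### 6.2. Proof of Proposition 4.2

By cocompactness, Remark 3.4 applies. Let $\gamma$ be the unit-speed geodesic from $x=\gamma(0)$ to $y=\gamma(L)$, where $L\ge2\delta$. Use Fermi coordinates $(t,Y)\in\mathbb R\times\mathbb R^{n-1}$ along $\gamma$. By cocompactness and analyticity, the metric extends boundedly to $|\operatorname{Im}t|,|Y|<r$, with $r$ independent of $\gamma$. A graph $Y(t)$ is a geodesic, up to parametrization, when

$$Y''=F(t,Y,Y')=-\mathcal R(t)Y+O(|Y|^2+|Y'|^2).\tag{6.9}$$

Here, $\mathcal R$ is the Jacobi curvature operator. After decreasing $r$, the function $F$ is holomorphic and uniformly bounded for $|\operatorname{Im}t|,|Y|,|Y'|<r$.

The first claim is that, with $C$ independent of $\gamma$ and $L$,

$$\|\eta\|_{C^1[0,L]}\le C\,\|\eta''+\mathcal R\eta\|_{C^0[0,L]}\qquad\text{if }\eta(0)=\eta(L)=0.\tag{6.10}$$

By interpolation, it is enough to bound $\|\eta\|_{C^0}$. If this fails, there are geodesics and fields $\eta_j$ with $\|\eta_j\|_{C^0}=1$, for which $\eta_j''+\mathcal R\eta_j$ tends uniformly to zero. Shift time to a maximum point of $|\eta_j|$, and move this point into a compact set by an isometry. A subsequence converges to a non-zero bounded perpendicular Jacobi field on a segment, a half-line or a line, which vanishes at any finite endpoint. The first case gives conjugate points, the second is excluded by the third fact in Section 4.3, and the third by hypothesis. This proves (6.10). The Dirichlet problem therefore has a uniformly bounded solution operator $\mathcal G:C^0\to C^1$.

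Now, prescribe complex endpoints $(t_0,Y_0)$ and $(L+t_1,Y_1)$, and write $p=(t_0,Y_0,t_1,Y_1)$. For $s\in[0,L]$, set

$$\theta=1+\frac{t_1-t_0}{L},\qquad t(s)=t_0+\theta s,\qquad Y(s)=Y_0+\frac sL(Y_1-Y_0)+\eta(s).$$

Equation (6.9), with these endpoints, becomes

$$\eta=\mathcal G\,\mathcal N(p,\eta)\qquad\text{where }\mathcal N(p,\eta)=\theta^2F\big(t(s),Y(s),Y'(s)/\theta\big)+\mathcal R(s)\eta(s).$$

The map $\mathcal N$ is holomorphic and uniformly bounded on a fixed ball of $\mathbb C^{2n}\times C^1[0,L]$. Moreover, $\mathcal N(0,0)=0$ and $\partial_\eta\mathcal N(0,0)=0$. By Cauchy's estimates and the contraction principle, there is a unique small solution $\eta$. It is holomorphic in $p$, on a ball whose radius is independent of $\gamma$ and $L$.

The squared speed of the resulting complex curve is close to $1$. The integral of its square root is thus holomorphic in $p$, with modulus at most $2L$. For real $p$, the curve is a real geodesic, and this integral is the distance between its endpoints. The changes from normal to Fermi coordinates at $x$ and $y$ extend holomorphically with uniform bounds, so (3.1) follows. $\square$

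### 6.3. Proof of Theorem 5.1

The if part follows from Proposition 4.2. For the only-if part, Lemma 2.1 and Theorem 3.2 show that $M$ is analytic, with uniformly analytic distance. Suppose the flow is not Anosov. In non-positive curvature, bounded Jacobi fields are parallel. Thus, some unit-speed geodesic $\gamma$ carries a parallel perpendicular unit Jacobi field $E$.

*Step 1: a convexity estimate.* Consider pairs $(c,\tilde c)$ of unit-speed geodesics such that $\tilde c(0)$ is the projection of $c(0)$ onto $\tilde c$, and such that the convex function $\rho(t)=d(c(t),\tilde c(\mathbb R))$ is at most $1/2$ on $[-1,1]$. Since $\rho^2$ is analytic in $t$ and in the pair, these pairs form a compact subanalytic set, modulo deck transformations.

Suppose that $\rho(1)+\rho(-1)=2\rho(0)>0$. By convexity and analyticity, $\rho(t)=|\rho(0)+mt|$ on $\mathbb R$, with $|m|\le1/4$. If $m=0$, the two geodesics bound a flat strip [5, II.2.13]. If $m\ne0$, they meet at an angle $\alpha$ with $\sin\alpha=|m|$. Let $s,s'$ be the distances from their intersection to $c(0),\tilde c(0)$. Comparison gives

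$$m^2s^2=\rho(0)^2\ge s^2+s'^2-2ss'\cos\alpha\ge s^2\sin^2\alpha .$$

Equality holds, so these three points span a non-degenerate flat triangle [5, II.2.9]. In both cases, the identity $d^2(\exp_pu,\exp_pv)=|u-v|^2$ holds on an open subset of a two-plane in some $T_pM$. By analyticity, it holds on the whole plane, which is excluded.

Thus, the second difference vanishes only where $\rho(0)$ does. The Łojasiewicz inequality for continuous subanalytic functions on a compact set [4, Theorem 6.4] gives $\kappa,k>0$ such that

$$\rho(1)+\rho(-1)-2\rho(0)\ge\kappa\,\rho(0)^k.\tag{6.11}$$

*Step 2: the contradiction.* Let $x=\gamma(0)$ and $y(v)=\exp_{\gamma(L)}(vE)$, and define

$$f_L(v)=\langle\exp_x^{-1}y(v),E\rangle=-\tfrac12\,\partial_uD_{x\gamma(L)}(uE,vE)\big|_{u=0}.$$

By (3.1), $f_L$ is holomorphic on a fixed disc $|v|<r\le1/2$, where $|f_L|\le CL^2$. Since $tE(t)$ is a Jacobi field, $f_L'(0)=1$.

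For real $|v|<r$, let $c$ be the unit-speed geodesic from $x$ to $y(v)$. Its distance $\rho(t)$ from $\gamma$ is convex, vanishes at $0$, and is at most $1/2$ on $[0,L]$. By (6.11), its second differences on $[L/2,L]$ are at least $\kappa\rho(L/2)^k$. Summing twice gives $\rho(L/2)\le CL^{-2/k}$. Since $\rho'(0+)$ is the sine of the angle between $c$ and $\gamma$,

$$|f_L(v)|\le(L+1)\rho'(0+)\le(L+1)\frac{2\rho(L/2)}{L}\le CL^{-2/k}.$$

Apply the two-constants theorem in the upper and lower half-discs. For any $\theta\in(0,1)$, it gives a disc around $0$, independent of $L$, on which $|f_L|\le CL^{2\theta-2(1-\theta)/k}$. For small $\theta$, this tends to zero as $L\to\infty$, which contradicts $f_L'(0)=1$. $\square$

### 6.4. Proof of Theorem 5.2

For the if part, use $\cos d$ on the unit sphere, the Gaussian kernel on the plane, and Proposition 4.2.

For the only-if part, apply Lemma 2.1. If $\chi(X)>0$, then $M$ is a Blaschke sphere, which is round by Green's theorem [3, Chapter 5]. If $\chi(X)=0$, then $X$ has no conjugate points, and is flat by Hopf's theorem [14]. Assume from now on that $\chi(X)<0$. Then $M$ is analytic, Gromov hyperbolic, and has no conjugate points.

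For a unit-speed geodesic $\gamma$, let $p_t(y)$ be the point with Fermi coordinates $(t,y)$. For $t\ge s+1$, put $d_{st}(y,y')=d(p_s(y),p_t(y'))$. By the bounded extension of (6.8), these functions are holomorphic on a fixed bidisc of radius $r$, with uniformly bounded first and second derivatives. Let $j_s$ be the scalar Jacobi field with $j_s(s)=0$ and $j_s'(s)=1$. At $(0,0)$, the second variation formula gives

$$\partial_1\partial_2d_{st}=-\frac1{j_s(t)},\qquad\partial_2^2d_{st}=\frac{j_s'(t)}{j_s(t)},\qquad\frac{\partial}{\partial t}\,\partial_1^2d_{st}=-\frac1{j_s(t)^2}.\tag{6.12}$$

For $1\le t\le L-1$, define

$$S(y,v)=\partial_y\left[d_{0t}(0,y)+d_{tL}(y,v)\right].$$

Let $\mathcal S$ be the closure of the family of all functions $S(\cdot,0)$, as $\gamma,t,L$ vary, for locally uniform convergence on $|y|<r$. By Montel's theorem, $\mathcal S$ is compact.

*Step 1: $\mathcal S$ does not contain the zero function.* The triangle inequality gives $\partial_yS(0,0)\ge0$ for all $L$. Comparing $L$ with $L+1$ in (6.12) improves this to $\partial_yS(0,0)\ge\int_L^{L+1}j_t^{-2}$. Therefore, a sequence which converges to zero must have $L-t\to\infty$. By symmetry, it must also have $t\to\infty$.

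Use deck transformations to keep $\gamma(t)$ in a compact set. Along a subsequence, the functions $d(\gamma(0),\cdot)-t$ and $d(\gamma(L),\cdot)-(L-t)$ converge to functions $b_-$ and $b_+$. These are analytic, with unit gradients, by the bounded extension of (6.8). Their sum is constant on an arc perpendicular to the limit geodesic, and their gradients are opposite at its center. The gradients are then opposite along a smaller arc. Since their integral curves are geodesics, $b_-+b_+$ is constant on an open set, and hence on $M$.

On the other hand, Gromov hyperbolicity bounds $b_-+b_+$ below by twice the distance to the limit geodesic, minus a constant. That distance is unbounded on $M$, a contradiction.

*Step 2: complex geodesics stay close to $\gamma$.* Follow the geodesic from $p_{t+1}(y)$ towards $\gamma(0)$ until it meets the curve $p_t$. By (6.8) and (6.9), this defines a holomorphic map from a fixed disc $|y|<r_0<r$ into $|y|<r$. By Step 1 and compactness, there is $\kappa>0$ such that each member of $\mathcal S$ has modulus at least $\kappa$ on some circle, centered at $0$, of radius less than $r_0$. Choose $r_1\le r_0$ so that $|S(y,v)-S(y,0)|<\kappa$ whenever $|v|<r_1$.

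For $t\ge1$ with $L-t$ a non-negative integer, let $p_t(f_t(v))$ be the point where the geodesic from $\gamma(0)$ to $p_L(v)$ meets $p_t$. The claim is that $f_t$ extends holomorphically to $|v|<r_1$, with $|f_t|<r_0$. This holds for $f_L(v)=v$. If it holds for $f_{t+1}$, composing with the map above extends $f_t$ to this disc. The identity $S(f_t(v),v)=0$ holds for small real $v$, and hence on the whole disc. Thus, $f_t$ avoids the circle associated with $S(\cdot,0)$. Since $f_t(0)=0$, it stays inside this circle, and the claim follows by induction.

*Step 3: Jacobi fields grow exponentially.* One has $f_t'(0)=j_0(t)/j_0(L)$. Cauchy's estimate, together with the bound on $j_0'/j_0$ from (6.12), gives $j_0(t)\le Cj_0(L)$ for all $1\le t\le L$. Also, (6.12) gives $\int_1^\infty j_0^{-2}\le C$. Therefore,

$$j_0(L)^2\ge(L-1)/C\qquad\text{along every geodesic.}\tag{6.13}$$

By (6.12) and (6.13), $\partial_1\partial_2d_{tL}$ tends to zero at all real points of the bidisc, as $L-t\to\infty$. By Vitali's theorem, it does so locally uniformly at complex points. Consequently, any limit of maps $f_t$ with $L-t\to\infty$ takes its values in the zero set of a member of $\mathcal S$. By Step 1, such a limit is constant. Thus, there is an integer $m$ such that, along every geodesic,

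$$j_s(t-m)\le j_s(t)/2\qquad\text{whenever }t\ge s+m+1.$$

Finally, let $J$ be a bounded scalar Jacobi field. The field $J-J(s)\,j_0/j_0(s)$ is a multiple of $j_s$. By (6.13), applied to the reversed geodesic, it converges to $J$ as $s\to-\infty$. Hence, $|J(t-m)|\le|J(t)|/2$ for all $t$, which forces $J=0$. By the criterion recalled in Section 4.3, the geodesic flow is Anosov. $\square$
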